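\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\Ax}{\mathsf{Ax}}

\title{Direct completeness for ceteris paribus counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girard and Triplett add finite \emph{ceteris paribus} clauses to Lewis' semantics for counterfactuals, and interpret them by strict agreement, na\"{\i}ve counting or maximal supersets. Their completeness argument rests on six definability lemmas and on Lewis' completeness theorem for VC. We give a proof which needs neither. All the operators involved have truth conditions of one shape, and this shape can be copied into a single axiom schema, with finite descriptions standing for worlds. The schema is sound by an exchange of quantifiers, and it supplies the whole modal step of the truth lemma for a finite model. We obtain weak completeness for the comparative possibility language and, under the limit assumption, for the conditional language on each of its three interpretations. An axiomatisation by VC and reduction axioms follows as a corollary.
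\end{abstract}

\section{Introduction}

The aim of this paper is to give a short and self-contained completeness proof for the ceteris paribus logic of counterfactuals due to Girard and Triplett \cite{GT16}. A ceteris paribus clause lists the things which a supposition is not meant to disturb. Someone who says that she would have caught the train had she left earlier is holding the timetable fixed, and a world in which the train also leaves earlier is no objection to her claim. Girard and Triplett write $[\phi,\Gamma]\psi$ for the counterfactual from $\phi$ to $\psi$ with the finite set $\Gamma$ held fixed. They interpret it in three ways: one may discard the worlds which disturb $\Gamma$, or prefer those which disturb fewer of its members, or prefer those which disturb a smaller subset of it.

Their formalism adapts the preference logic of van Benthem, Girard and Roy \cite{BGR}, and their route to completeness is by translation. Three lemmas express the conditionals through ceteris paribus versions of comparative possibility. Three more eliminate the clauses from those comparisons, and the completeness of Lewis' logic VC \cite{Lewis73} finishes the argument. A later paper of theirs develops prioritised clauses \cite{GT18}. Delkos and Girlando \cite{DG}, who weigh formulas by their significance, adapt the same two-stage translation to their own semantics.\footnote{Our account of \cite{GT18} relies on its abstract and on the discussion in \cite{DG}. Numbered results and comments on particular formulas refer to the arXiv text of \cite{GT16}.}

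We will instead build a countermodel directly. Each operator, whether a conditional or a comparison, says that for every world there is a world which answers it in a certain way. Once we know which arguments of the operator are true at the worlds concerned, at most one question remains: which of the two worlds is closer? Ordinary comparative possibility can ask that question of \emph{descriptions} of worlds. So we may take the truth condition itself, written out with descriptions, as an axiom. One lemma shows that this axiom is sound. In a model whose worlds are the consistent descriptions, it is exactly the induction step required. There is no translation to find, the three interpretations need no separate treatment, and the only outside result used is Lindenbaum's lemma.

Several ingredients are old. Reading a similarity order off a maximal consistent set goes back to Lewis \cite{Lewis73}, and he also builds finite models by choosing one such set for each consistent description \cite{Lewis74}. Characterising a world by the descriptions it can access is the idea behind Fine's normal forms \cite{FineNF}. Splitting into cases on the truth values of $\Gamma$ is already in \cite{BGR,GT16}. What we add is the common schema and the argument for its soundness.

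\section{Counterfactuals}

We use the models of \cite{GT16}. A \emph{conditional model} $\M=(W,\preceq,V)$ has a non-empty set $W$ of worlds, a valuation $V$, and for each $w\in W$ a relation $\preceq_w$ on a set $W_w\subseteq W$ such that
\begin{enumerate}
\item $\preceq_w$ is reflexive, transitive and total;
\item $w\in W_w$, and $w\prec_w v$ for every other $v\in W_w$.
\end{enumerate}
Here $\prec_w$ is the strict part of $\preceq_w$, and $v\prec_w u$ is read as `$v$ is closer than $u$'. The \emph{limit assumption} says that every non-empty subset of every $W_w$ has a closest member. It is a standing assumption in \cite{GT16}, and we write $\C$ for the class of frames $(W,\preceq)$ which satisfy it.

\begin{definition}[Language $\Lang^-$]
The language of comparative possibility has the grammar
\[
\phi\ ::=\ p\mid\bot\mid\lnot\phi\mid\phi\lor\psi\mid\phi\preceq\psi .
\]
Variables and Boolean connectives are interpreted as usual, and $w\models\phi\preceq\psi$ iff for every $\psi$-world $u\in W_w$ there is a $\phi$-world $v\in W_w$ with $v\preceq_w u$.
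\end{definition}

Put $\phi\prec\psi:=\lnot(\psi\preceq\phi)$ and $\Diamond\phi:=\phi\prec\bot$. By totality, $\phi\prec\psi$ says that some $\phi$-world in $W_w$ is closer than all $\psi$-worlds in $W_w$. Thus $\Diamond\phi$ says that $W_w$ contains a $\phi$-world.

\section{Ceteris paribus semantics}

Fix a world $w$ and a finite set $\Gamma$ of formulas. The \emph{agreement set} $A(u)$ of $u\in W_w$ consists of the members of $\Gamma$ which have the same truth value at $u$ as at $w$. Each interpretation uses these sets to decide which worlds of $W_w$ are \emph{admitted}, and when one admitted world \emph{beats} or \emph{ties} another.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
\emph{Interpretation} & \emph{Order} & $u$ \emph{admitted} & $v$ \emph{beats} $u$ & $v$ \emph{ties} $u$\\ \hline
Strict ($\CP$) & $\unlhd^\Gamma_w$ & $A(u)=\Gamma$ & never & always\\
Na\"{\i}ve counting ($\NC$) & $\preceq^\Gamma_w$ & always & $|A(v)|>|A(u)|$ & $|A(v)|=|A(u)|$\\
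Maximal supersets ($\MS$) & $\sqsubseteq^\Gamma_w$ & always & $A(v)\supsetneq A(u)$ & $A(v)=A(u)$\\ \hline
\end{tabular}
\end{center}
Writing $\le$ for any of the three orders on admitted worlds, and $<$ for its strict part, we have
\begin{equation}\label{order}
\begin{aligned}
v\le u&\quad\text{iff}\quad v\text{ beats }u,\text{ or }v\text{ ties }u\text{ and }v\preceq_w u;\\
v< u&\quad\text{iff}\quad v\text{ beats }u,\text{ or }v\text{ ties }u\text{ and }v\prec_w u.
\end{aligned}
\end{equation}
The first line is the definition, and the second follows from it. When $\Gamma=\emptyset$ all three orders are $\preceq_w$.

\begin{definition}[Languages $\Lang$ and $\Lang_\CP$]
The two languages have the grammars
\begin{align*}
\Lang:\quad&\phi\ ::=\ p\mid\bot\mid\lnot\phi\mid\phi\lor\psi\mid\phi\preceq\psi\mid\phi\unlhd^\Gamma\psi\mid\phi\preceq^\Gamma\psi\mid\phi\sqsubseteq^\Gamma\psi,\\
\Lang_\CP:\quad&\phi\ ::=\ p\mid\bot\mid\lnot\phi\mid\phi\lor\psi\mid[\phi,\Gamma]\psi,
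\end{align*}
where $\Gamma$ is any finite set of previously formed formulas of the same language.
\end{definition}

A \emph{modal formula} is a \emph{comparison} $\phi\le\psi$ or a \emph{conditional} $[\phi,\Gamma]\psi$. We treat the plain comparison $\phi\preceq\psi$ as having $\Gamma=\emptyset$. The \emph{arguments} of a modal formula are $\phi$, $\psi$ and the members of $\Gamma$. All of them count as subformulas.

\begin{definition}[Semantics]\label{sem}
A comparison is evaluated with the order its symbol names. For $\Lang_\CP$, fix one of the three interpretations and use its order.
\begin{itemize}
\item $w\models\phi\le\psi$ iff for every admitted $\psi$-world $u$ there is an admitted $\phi$-world $v\le u$.
\item $w\models[\phi,\Gamma]\psi$ iff every world which is $\le$-minimal among the admitted $\phi$-worlds satisfies $\psi$.
\end{itemize}
\end{definition}

Within $\Lang_\CP$ we use $\phi\preceq\psi$ as an abbreviation for $[\phi\lor\psi,\emptyset]\lnot\phi\to[\psi,\emptyset]\bot$, following Lewis. Over $\C$ this has the right truth condition. If $W_w$ has no $\psi$-world, the abbreviation and the comparison are both true. Otherwise both say that some closest $(\phi\lor\psi)$-world satisfies $\phi$. Hence $\preceq$, $\prec$ and $\Diamond$ are available in all our languages.

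\section{Describing worlds}

A conditional is true just when no admitted $(\phi\land\lnot\psi)$-world is minimal, that is, when each has an admitted $\phi$-world strictly below it. So the two clauses of Definition \ref{sem} have the same shape. Given a modal formula $\chi$ and a world $w$, call the admitted $\phi$-worlds \emph{candidates}. The \emph{targets} are the admitted $\psi$-worlds if $\chi$ is a comparison, and the admitted $(\phi\land\lnot\psi)$-worlds if $\chi$ is a conditional. Say that $v$ \emph{answers} $u$ if either $u$ is not a target, or $v$ is a candidate with $v\le u$ (for a comparison) or $v<u$ (for a conditional). Then
\begin{equation}\label{shape}
w\models\chi\quad\text{iff}\quad\text{every }u\in W_w\text{ is answered by some }v\in W_w.
\end{equation}

Now let $\Sigma$ be a finite set of formulas containing the arguments of $\chi$. A \emph{description} is a subset $a\subseteq\Sigma$. It is expressed by the formula
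\[
\hat a\ :=\ \bigwedge_{\sigma\in a}\sigma\ \land\bigwedge_{\sigma\in\Sigma\setminus a}\lnot\sigma ,
\]
with the conjuncts in some fixed order. By propositional logic exactly one $\hat a$ is true at any world, which we then call an \emph{$a$-world}.

Being a target or a candidate, beating and tying depend only on the truth values of the arguments. These notions therefore apply to descriptions, with membership in place of truth. In particular, when $a$ stands for $w$, the agreement set of $b$ is $\{\gamma\in\Gamma:\gamma\in a\text{ iff }\gamma\in b\}$.

\begin{definition}[The formulas $\chi_{abc}$]
For descriptions $a,b,c$, with $a$ standing for $w$, put
\[
\chi_{abc}:=\begin{cases}
\top&\text{if $b$ is not a target, or $c$ is a candidate which beats $b$;}\\
\hat c\preceq\hat b&\text{if $b$ is a target, $c$ is a candidate which ties $b$, and $\chi$ is a comparison;}\\
\hat c\prec\hat b&\text{if $b$ is a target, $c$ is a candidate which ties $b$, and $\chi$ is a conditional;}\\
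\bot&\text{otherwise.}
\end{cases}
\]
\end{definition}

This formula is computed from $\chi,a,b,c$ and the interpretation, without reference to a model. The next fact is immediate from (\ref{order}).

\begin{fact}\label{four}
Let $u,v\in W_w$, and suppose that $a,b,c$ record the truth values of the arguments of $\chi$ at $w,u,v$ respectively. According as $\chi_{abc}$ is $\top$, $\bot$, $\hat c\preceq\hat b$ or $\hat c\prec\hat b$, the condition `$v$ answers $u$' is true, false, equivalent to $v\preceq_w u$, or equivalent to $v\prec_w u$.
\end{fact}

Our axiom schema is (\ref{shape}) with descriptions written for worlds:
\begin{equation}\tag{D}
\hat a\ \to\ \Big(\chi\ \leftrightarrow\ \bigwedge_{b\subseteq\Sigma}\Big(\Diamond\hat b\to\bigvee_{c\subseteq\Sigma}(\Diamond\hat c\land\chi_{abc})\Big)\Big).
\end{equation}

\section{The Nixon counterfactual}\label{nixon}

Let us see the schema at work on the example of Fine \cite{FineCN} which motivates \cite{GT16}. Take three worlds $w\prec_w x\prec_w y$. At $x$ Nixon pushes the button ($p$) and a miracle intervenes ($m$). At $y$ he pushes it, the launch succeeds ($s$) and there is a holocaust ($h$). Nothing of the kind happens at $w$. Over $\Sigma=\{p,m,s,h\}$ the descriptions of $w,x,y$ are $a=\emptyset$, $b=\{p,m\}$ and $c=\{p,s,h\}$. For $\chi=[p,\Gamma]h$ the only question is whether $y$ answers $x$, so the verdict at $w$ is given by $\chi_{abc}$:
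\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\emph{Clause} & $\CP$ & $\NC$ & $\MS$\\ \hline
$\{m\}$ & $\top$ & $\top$ & $\top$\\ \hline
$\{m,s\}$ & $\top$ & $\hat c\prec\hat b$ (false at $w$) & $\bot$\\ \hline
\end{tabular}
\end{center}

The second row also explains why we do not retain the translations printed in \cite{GT16}. Let $\Gamma=\{m,s\}$. Lemmas 2 and 3 of that paper render $[p,\Gamma]h$ as $\Diamond p\to\lnot((p\land\lnot h)\le(p\land h))$. At $w$ this is false for $\CP$, since no $p$-world is admitted, and true for $\MS$, since $x$ and $y$ are incomparable. Both verdicts are the reverse of those in the table. Further, $m\preceq^\Gamma s$ is true at $w$, whereas its translation in Lemma 6 there, taking $\lambda=\{\lnot m\}$, requires the false formula $(m\land\lnot m)\preceq(s\land\lnot m)$. These are faults in particular formulas. As we now show, the completeness results themselves stand.

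\section{Theorems}

\begin{definition}[System $\Ax$]
For each of $\Lang^-$, $\Lang$ and $\Lang_\CP$ (the last with a fixed interpretation), $\Ax$ consists of the propositional tautologies, modus ponens, and
\begin{center}
\begin{tabular}{ll}
(Tr) & $(\phi\preceq\psi)\land(\psi\preceq\theta)\to(\phi\preceq\theta)$;\\
(Co) & $(\phi\preceq\psi)\lor(\psi\preceq\phi)$;\\
(Ce) & $\phi\land\lnot\psi\to(\phi\prec\psi)$;\\
(Nec) & from $\lnot\phi$ infer $\lnot\Diamond\phi$;\\
(D) & for every modal $\chi$, every finite $\Sigma$ containing its arguments, and every $a\subseteq\Sigma$.
\end{tabular}
\end{center}
\end{definition}

The appendix shows that $\Ax$ derives exactly the formulas valid over $\C$ (Theorem \ref{main}). This gives at once the completeness of $\Lambda^{\Lang}_\C$, the set of valid $\Lang$-formulas, and of $\Lambda^{\Lang_\CP}_\C$ for $\CP$, $\NC$ and $\MS$, which are Theorem 1 and Corollary 1 of \cite{GT16}. Clauses may contain modal formulas nested to any depth, and $\Lang_\CP$ is axiomatised within its own language. The proof also bounds the size of countermodels, so these logics are decidable. Corollary \ref{red} then recasts the result in the form chosen in \cite{GT16}, as VC together with axioms which eliminate the ceteris paribus operators.

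\section{Concluding remarks}

We have proved completeness from one soundness lemma and one finite model. We close with some comments on the reach of the method.

\medskip
\noindent\emph{Other priorities.} Nothing in the proof depends on counting or on inclusion. Given any preorder on the subsets of each $\Gamma$, admit all worlds, let beating be having a strictly better agreement set, and let tying be having an equivalent one. Then (\ref{order}) and Fact \ref{four} hold, and so does the completeness proof. The semantics of \cite{DG} is not of this kind, as its weights count worlds in the model.

\medskip
\noindent\emph{Size of the axioms.} An instance of (D) is exponential in $|\Sigma|$. For the reduction axioms of Corollary \ref{red} this means exponential in $|\Gamma|$, as in \cite{GT16}. We have shortened the proof and make no claim to have shortened the formulas.

\medskip
\noindent\emph{Infinite sets.} The argument needs $\Gamma$ to be finite. Completeness is meant in the weak sense, for single formulas. Strong completeness over $\C$ is impossible for a finitary system, since $\{p_{n+1}\prec p_n:n\in\mathbb N\}$ is finitely satisfiable but has no model with the limit assumption.

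\appendix
\section{Appendix}

\begin{lemma}\label{sound}
Every instance of \textup{(D)} is valid over $\C$. In $\Lang^-$ and $\Lang$ it is valid over all conditional frames.
\end{lemma}

\begin{proof}
Let $w\models\hat a$, and let all worlds range over $W_w$. Fix a description $b$ with $w\models\Diamond\hat b$. By (\ref{shape}) it suffices to show that the following are equivalent:
\begin{enumerate}
\item[(i)] every $b$-world is answered by some world;
\item[(ii)] for some $c$, every $b$-world is answered by some $c$-world;
\item[(iii)] for some $c$, $w\models\Diamond\hat c\land\chi_{abc}$.
\end{enumerate}

Clearly (ii) implies (i). If (ii) fails, choose for each $c$ a $b$-world $u_c$ which no $c$-world answers, and let $u$ be a closest one of these finitely many worlds. By Fact \ref{four}, a world which answers $u$ also answers every $b$-world at least as distant as $u$. It would thus answer $u_c$ for its own description $c$, which is impossible. So (i) fails.

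To compare (ii) and (iii), fix $c$. In the four cases of Fact \ref{four}, the condition in (ii) says, respectively, that there is a $c$-world; something false; that $w\models\hat c\preceq\hat b$; and that every $b$-world has a strictly closer $c$-world. The last is equivalent to $w\models\hat c\prec\hat b$, as one sees by applying it to a closest $b$-world. Since there is a $b$-world, the last two conditions each imply $w\models\Diamond\hat c$. In every case, then, the condition is $w\models\Diamond\hat c\land\chi_{abc}$. The limit assumption was used only in the fourth case, which arises only for conditionals.
\end{proof}

\begin{theorem}\label{main}
In $\Lang^-$, in $\Lang$, and in $\Lang_\CP$ under each of $\CP$, $\NC$ and $\MS$, a formula is derivable in $\Ax$ iff it is valid over $\C$. An underivable formula with $n$ subformulas is false at a world of a model with at most $2^n$ worlds. For $\Lang^-$ and $\Lang$, the class $\C$ may be replaced by the class of all conditional frames.
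\end{theorem}

\begin{proof}
(Tr) and (Co) are valid because $\preceq_w$ is transitive and total, and (Ce) because $w$ is strictly closest to itself. The rules preserve validity. With Lemma \ref{sound} this gives soundness.

Suppose that $\theta$ is not derivable. Let $\Sigma$ be the set of its subformulas, and let $W$ be the set of descriptions $a\subseteq\Sigma$ with $\hat a$ consistent. Since $\lnot\theta$ is consistent, some member of $W$ omits $\theta$. For each $a\in W$ choose a maximal consistent set $T_a$ containing $\hat a$, so that $T_a\cap\Sigma=a$. Define
\[
W_a=\{b\subseteq\Sigma:\Diamond\hat b\in T_a\},\qquad
c\preceq_a b\ \text{ iff }\ (\hat c\preceq\hat b)\in T_a,\qquad
V(p)=\{a\in W:p\in a\},
\]
where $b,c\in W_a$ in the second clause. By (Nec), $W_a\subseteq W$. By (Tr) and (Co), $\preceq_a$ is a total preorder, and $c\prec_a b$ iff $(\hat c\prec\hat b)\in T_a$. By (Ce), $T_a$ contains $\hat a\prec\bot$, and also $\hat a\prec\hat b$ for every $b\ne a$. So $a\in W_a$, and $a$ is strictly closest. We have a conditional model, and being finite it satisfies the limit assumption.

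We show by induction on $\chi\in\Sigma$ that, for all $a\in W$, $a\models\chi$ iff $\chi\in T_a$. Variables and Boolean connectives are immediate. Let $\chi$ be modal. By the induction hypothesis each member of $W$ records the truth values which the arguments of $\chi$ have at it. So for $b,c\in W_a$, Fact \ref{four} says that $c$ answers $b$ at $a$ iff $\chi_{abc}\in T_a$. Hence
\begin{align*}
a\models\chi
&\quad\text{iff}\quad\text{for every $b$ with $\Diamond\hat b\in T_a$ there is $c$ with $(\Diamond\hat c\land\chi_{abc})\in T_a$}&&\text{by (\ref{shape})}\\
&\quad\text{iff}\quad\chi\in T_a&&\text{by (D).}
\end{align*}
Therefore $\theta$ is false at any member of $W$ which omits it.
\end{proof}

This completes the proof of completeness. For comparison with \cite{GT16} we add the reduction to VC. With $\preceq$ primitive, Lewis' system \cite[Ch.~6]{Lewis73} can be given by the tautologies, modus ponens, (Tr), (Co), the centring axiom $\phi\leftrightarrow(\phi\preceq\top)$, and the rule
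\begin{equation}\tag{R}
\text{from }\ \phi\to\psi_1\lor\dots\lor\psi_n\ \text{ infer }\ (\psi_1\preceq\phi)\lor\dots\lor(\psi_n\preceq\phi)\qquad(n\ge1).
\end{equation}
A \emph{reduction axiom} is an instance of (D) in which $\chi$ displays a clause $\Gamma$, possibly empty, and $\Sigma$ is just the set of arguments of $\chi$.

\begin{corollary}\label{red}
In $\Lang$, and in $\Lang_\CP$ under each of $\CP$, $\NC$ and $\MS$, the schemata and rules of \textup{VC} together with the reduction axioms are sound and complete over $\C$. Every formula is provably equivalent to one built from variables by the Boolean connectives and $\preceq$.
\end{corollary}

\begin{proof}
The soundness of VC is routine, and Lemma \ref{sound} covers the reduction axioms. Since $\bigvee_a\hat a$ is a tautology, those axioms make each formula $\chi$ which displays a clause provably equivalent to one built from its arguments by Boolean connectives and $\preceq$. By (R) with $n=1$ and (Tr), provable equivalents may be exchanged on either side of $\preceq$. The second claim follows by induction on formulas.

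It remains to see that VC derives every valid formula of $\Lang^-$. This is Lewis' theorem, and it follows from Theorem \ref{main} because VC contains $\Ax$ for $\Lang^-$. Indeed, (Nec) is (R) with $n=1$ and $\psi_1=\bot$. For (Ce), note that $\phi$ and $\psi\preceq\phi$ yield $\psi\preceq\top$, and so $\psi$. For (D), take any maximal VC-consistent set. It totally preorders the formulas by $\preceq$. By (R), $\bot$ is a greatest element, and each $\sigma\in\Sigma$ is level with a least element of $\{\bot\}\cup\{\hat b:\sigma\in b\}$. So the set contains $\phi\preceq\psi$ iff for every $b\ni\psi$ with $\hat b\prec\bot$ there is $c\ni\phi$ with $\hat c\preceq\hat b$, and hence with $\hat c\prec\bot$. This is the condition in (D), whose conjuncts with $\psi\notin b$ are tautologies.
\end{proof}

\end{document}
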